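# Online Learning of Portfolios and Quantum States with a Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmert, Agarwal and Kale proved that regret $O(d^2\log^2T)$ for online portfolio selection, and $O(d^3\log^2T)$ for learning quantum states with log loss, can be attained with $\tilde O(\mathrm{poly}(d))$ memory and time per round. We give a one-page proof of both bounds. The algorithm is the second-order perceptron, fed with the true returns and with a few artificial ones. It has no barrier, projection, restart or optimization subroutine. In a separate section we also give a short proof of the per-epoch theorem for their own algorithm, BISONS, with its original parameters.

**Keywords:** portfolio selection, online learning, quantum states, second-order perceptron

## 1 Introduction

In online portfolio selection (Cover, 1991), an investor divides their wealth among $d$ assets in each of $T$ rounds. The aim is to reach nearly the log-wealth of the best fixed division. Returns are arbitrary and may be zero, so the gradients of the loss are unbounded. Replacing distributions by density matrices gives online learning of quantum states with log loss.

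The main theorem of Zimmert, Agarwal and Kale (2022), henceforth ZAK, gives regret $O(d^2\log^2T)$ and $O(d^3\log^2T)$ for these two problems when $T\ge110d^2$. Memory and time per round are polynomial in $d$ and $\log T$.

Our first contribution is a much simpler proof of this result (Theorems 1 and 2), using a new algorithm. The algorithm plays the normalized weight vector of a second-order perceptron. When an asset has too little weight, it shows the perceptron a *virtual round* in which only that asset pays. This one device keeps the weights positive, bounds the gradients, and produces the negative regret that pays for large gradients. Section 4 contains the whole proof.

ZAK also state a finer guarantee specific to BISONS: an epoch that ends in a reset has non-positive regret. Our second contribution is a short proof of that statement (Theorem 7), which is not needed for Theorems 1 and 2. Their lower bound for log-barrier FTRL is a separate result and is not treated here.

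| Algorithm | Regret | Time per round, up to logarithms |
|---|---|---|
| Ada-BARRONS (Luo et al., 2018) | $d^2\log^4T$ | $d^{2.5}T$ |
| BISONS (ZAK) | $d^2\log^2T$ | $\mathrm{poly}(d)$ |
| AdaMix+DONS (Mhammedi and Rakhlin, 2022) | $d^2\log^5T$ | $d^3$ |
| VB-FTRL (Jézéquel et al., 2025) | $d\log T$ | $d^2T$ |
| Jouanne et al. (2026), Theorem 15.1 | $d\log T$ | $d^5$ |
| Jouanne et al. (2026), Algorithm Q | $d^2\log T$ | $d^3$ |
| Algorithm 1 | $d^2\log^2T$ | $d^2$ amortized, $d^4$ worst case |

**Related work.** The table lists efficient portfolio algorithms with polylogarithmic regret for arbitrary returns. Jouanne, Santoni and Scullin (2026) have improved on ZAK's portfolio bound, and we claim no improvement in the order of the regret. Their Algorithm Q is the simplest earlier route to that bound that we know of. We compare with it at the end of Section 4.

Several of our ingredients are known.

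- The second-order perceptron and its potential argument (Lemma 3) are due to Cesa-Bianchi, Conconi and Gentile (2005). Sakaue (2026) uses such an update in contextual recommendation to avoid the projections of Online Newton Step (Hazan et al., 2007). Garber and Kretzu (2022) replace projections by steps along violated constraints.
- Playing normalized weights, so that they are orthogonal to the next regret vector, goes back to Blackwell (1956) and Hart and Mas-Colell (2000).
- Competing with all learning rates at once is the idea of MetaGrad (van Erven and Koolen, 2016). The preprint arXiv:2612.49342 does this with one learner on a cone; see also Grand-Clément et al. (2026).
- Cancelling large gradients by negative regret was brought to this problem by Luo et al. (2018). The linear form of that term, its matrix version, and the first inequality of Lemma 4 appear in ZAK.

To our knowledge, the virtual rounds and the resulting proof are new.

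**Notation.** To treat both problems together, let $\mathcal H$ be the space of real diagonal $d\times d$ matrices (portfolios) or of Hermitian $d\times d$ matrices (quantum states). It is a real Euclidean space of dimension $n=d$ or $n=d^2$, with inner product $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and norm $\|\cdot\|$. We identify vectors with diagonal matrices. The identity matrix is $I$, the identity operator on $\mathcal H$ is $\mathrm{Id}$, and $A\otimes A$ is the operator $U\mapsto\langle A,U\rangle A$. Logarithms are natural, and $\log0=-\infty$.

## 2 Problem setting

Let $\mathcal A=\{X\in\mathcal H:X\succeq0,\ \operatorname{Tr}X=1\}$. In round $t$ the learner plays $X_t\in\mathcal A$, sees a nonzero $R_t\succeq0$ in $\mathcal H$, and loses $-\log\langle X_t,R_t\rangle$. With the normalized returns $G_t=R_t/\langle X_t,R_t\rangle$, the regret is

$$\operatorname{Reg}_t(U)=\sum_{s\le t}\log\langle G_s,U\rangle,\qquad \operatorname{Reg}=\max_{U\in\mathcal A}\operatorname{Reg}_T(U).$$

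All our plays are positive definite, which implies

$$0\preceq G_t\preceq X_t^{-1}\qquad\text{and}\qquad \operatorname{Reg}_t(I/d)\ge-t\log d.\tag{1}$$

The first fact holds because $X_t^{1/2}G_tX_t^{1/2}$ is positive semidefinite with trace one. The second holds because $\operatorname{Tr}G_s\ge\langle G_s,X_s\rangle=1$.

## 3 Algorithm

> **Algorithm 1 (portfolios).**
>
> **Input:** $B$. **Initialize:** $s=w=0\in\mathbb R^d$, $V=I$, $p=d\mathbf 1$.
>
> **Feed**$(g)$: with $a=g-\mathbf 1$, set $s\leftarrow s+a$, $\;V\leftarrow V+aa^\top$, $\;w\leftarrow V^{-1}s$.
>
> For $t=1,\dots,T$:
>
> 1. While some $i$ has $p_iw_i\le\sum_jw_j$: call Feed$(p_ie_i)$ and set $p_i\leftarrow(1+1/B)p_i$.
> 2. Play $x_t=w/\sum_jw_j$, observe the returns $r_t$, and call Feed$(r_t/\langle x_t,r_t\rangle)$.

A pass through the while loop is a *virtual round*, and an execution of line 2 is a *real round*. The number $1/p_i$ is a floor for the weight of asset $i$. When the weight is not above its floor, a virtual round rewards that asset and lowers the floor slightly.

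**Theorem 1.** *Let $T\ge110d^2$ and $B=12d\log T$. On every sequence of returns, Algorithm 1 plays valid portfolios, uses at most $36d^2\log^2T$ virtual rounds in total, and has $\operatorname{Reg}\le60d^2\log^2T$.*

**Runtime.** Like ZAK, we count arithmetic operations on real numbers. The memory is $O(d^2)$. Maintaining $V^{-1}$ by the Sherman–Morrison formula makes each real or virtual round cost $O(d^2)$. So no play takes more than $O(d^4\log^2T)$ operations, and the whole game takes $O(d^2T+d^4\log^2T)$.

### 3.1 Extension to Quantum Learning

The only change is that the floor is tested in every direction.

> **Algorithm 2 (quantum states).**
>
> **Input:** $B$. **Initialize:** $S=W=0\in\mathcal H$, $V=\mathrm{Id}$, $P=dI$.
>
> **Feed**$(G)$: with $A=G-I$, set $S\leftarrow S+A$, $\;V\leftarrow V+A\otimes A$, $\;W\leftarrow V^{-1}S$.
>
> For $t=1,\dots,T$:
>
> 1. While $K:=W-\operatorname{Tr}(W)P^{-1}$ is not positive definite: pick $v\ne0$ with $v^*Kv\le0$, put $G=vv^*/(v^*P^{-1}v)$, call Feed$(G)$, and set $P\leftarrow P+G/B$.
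> 2. Play $X_t=W/\operatorname{Tr}W$, observe $R_t$, and call Feed$(G_t)$.

In the diagonal case we take $v$ to be a coordinate vector, which gives exactly Algorithm 1.

**Theorem 2.** *Let $T\ge110d^2$ and $B=12d^2\log T$. On every sequence of loss matrices, Algorithm 2 plays valid states, uses at most $36d^3\log^2T$ virtual rounds in total, and has $\operatorname{Reg}\le60d^3\log^2T$.*

Symmetric Gaussian elimination on $K$ either certifies $K\succ0$ or yields $v$ at the first non-positive pivot, in $O(d^3)$ operations. The memory and the cost of each real or virtual round are therefore $O(d^4)$. No play takes more than $O(d^7\log^2T)$ operations.

## 4 Analysis

**Intuition for the regret bound.** For $M\ge1$ let

$$\psi_M(y)=(y-1)-\frac{(y-1)^2}{2M}.$$

This quadratic lies above $\log y$ on $[0,M]$. The range we need, $M=\langle P,U\rangle$, depends on the comparator and on the future. The perceptron does not need to know it: it bounds $\sum_G\psi_M(\langle G,U\rangle)$ by $O(Mn\log T)$ for all $M$ at once. The virtual rounds contribute about $BM/2$ to this sum, less a constant for each of them. Taking $B$ of order $n\log T$ cancels the dependence on $M$. What remains is the number of virtual rounds.

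We analyze Algorithm 2 on either space $\mathcal H$. A *step* is a real or virtual round. Lemmas 5 and 6 hold after any finite number of steps, so they do not assume that the loop terminates.

**Lemma 3 (second-order perceptron).** *If $\langle A,W\rangle\le0$ at the start of every call to Feed, then $\langle S,V^{-1}S\rangle\le\log\det V$.*

*Proof.* Both sides start at zero. Let $V'=V+A\otimes A$ and $q=\langle A,V^{-1}A\rangle$. Then $V'^{-1}A=V^{-1}A/(1+q)$, so

$$\langle A,V'^{-1}A\rangle=\frac q{1+q}\le\log(1+q)=\log\det V'-\log\det V.\tag{2}$$

Since $V'^{-1}\preceq V^{-1}$,

$$\langle S+A,V'^{-1}(S+A)\rangle\le\langle S,V^{-1}S\rangle+\frac{2\langle A,W\rangle}{1+q}+\langle A,V'^{-1}A\rangle .$$

The middle term is non-positive, and (2) completes the induction. ∎

**Lemma 4.** *For $M\ge1$ and $0\le y\le M$, we have $\psi_M(y)\ge\log y$ and $\psi_M(y)\ge(y-3)/2$.*

*Proof.* The function $\psi_M(y)-\log y$ vanishes at $1$. Its derivative $(y-1)(1/y-1/M)$ has the sign of $y-1$ on $(0,M)$. The second bound follows from $(y-1)^2\le y^2+1\le M(y+1)$. ∎

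**Lemma 5 (invariants).** *Every play is a positive definite element of $\mathcal A$. Every matrix $G$ passed to Feed satisfies $\langle G-I,W\rangle\le0$ at the start of the call, and $0\preceq G\preceq P$ from then on. After $N$ virtual rounds, $\det P=d^d(1+1/B)^N$.*

*Proof.* The matrix $P$ only increases. In a virtual round, $\langle G,W\rangle\le\operatorname{Tr}W$ by the choice of $v$. Also $P^{-1/2}GP^{-1/2}$ is a rank-one orthogonal projection. Hence $G\preceq P$, and the update multiplies $\det P$ by $1+1/B$.

In a real round, $W\succ\operatorname{Tr}(W)P^{-1}$. Taking traces gives $\operatorname{Tr}(W)(1-\operatorname{Tr}P^{-1})>0$. Since $P\succeq dI$, the second factor is non-negative, so $\operatorname{Tr}W>0$. Thus $X_t\succ P^{-1}$, and (1) gives $G_t\preceq P$. Finally, $\langle G_t-I,W\rangle=\operatorname{Tr}(W)\langle G_t-I,X_t\rangle=0$. ∎

**Lemma 6.** *After $t$ real and $N$ virtual rounds, every $U\in\mathcal A$ satisfies*

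$$2\operatorname{Reg}_t(U)\le(\log\det V-B)\langle P,U\rangle+Bd+3N+1.$$

*Proof.* Let $M=\langle P,U\rangle\ge d$, and let $y_k=\langle G,U\rangle$ for the $k$-th matrix $G$ passed to Feed. Lemma 5 gives $0\le y_k\le M$. By construction,

$$\langle S,U\rangle=\sum_k(y_k-1),\qquad\langle U,VU\rangle=\|U\|^2+\sum_k(y_k-1)^2 .$$

Complete the square, and use $\|U\|\le1$ and Lemma 3:

$$\sum_k\psi_M(y_k)=\langle S,U\rangle-\frac{\langle U,VU\rangle}{2M}+\frac{\|U\|^2}{2M}\le\frac M2\langle S,V^{-1}S\rangle+\frac12\le\frac M2\log\det V+\frac12 .$$

Now apply Lemma 4 to the left side. The real rounds contribute at least $\operatorname{Reg}_t(U)$. The matrices of the virtual rounds sum to $B(P-dI)$, so these rounds contribute at least $\frac12\big(B(M-d)-3N\big)$. Rearranging gives the claim. ∎

**Proof of Theorems 1 and 2.** In both cases $B=12n\log T$. We show by induction on the steps that $\operatorname{Tr}P\le T^2$. This holds initially. Suppose it holds after $t\le T$ real and $N$ virtual rounds.

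Then $\det P\le T^{2d}$. Lemma 5 and $\log(1+1/B)\ge1/(B+1)$ give

$$N\le2(B+1)d\log T\le3Bd\log T=36nd\log^2T.\tag{3}$$

Since $nd\le T^{3/2}/1000$ and $\log^2T\le3\sqrt T$, there have been at most $T+N\le T^2/2$ steps. Each had $\|G-I\|^2\le(\operatorname{Tr}P)^2+d\le T^4+d$. Hence $\operatorname{Tr}V\le n+\frac12T^2(T^4+d)\le T^6$, and so $\log\det V\le6n\log T=B/2$. Lemma 6 and (3) now give

$$\operatorname{Reg}_t(U)\le5Bd\log T-\frac B4\langle P,U\rangle\qquad\text{for all }U\in\mathcal A.\tag{4}$$

Take $U=I/d$ in (4) and use (1):

$$\operatorname{Tr}P\le20d^2\log T+\frac{4dT\log d}{B}\le T\log T+T\le\frac{T^2}2.$$

The next step multiplies $\operatorname{Tr}P$ by at most $1+1/B\le2$, because $G\preceq P$. This completes the induction.

So (3) and (4) hold throughout. By (3), every while loop terminates and the number of virtual rounds is as claimed. By (4), $\operatorname{Reg}\le5Bd\log T=60nd\log^2T$. ∎

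**Comparison with BISONS and Algorithm Q.** Both earlier algorithms commit to a curvature for their quadratic surrogates, and must intervene when the surrogates cease to be valid.

BISONS detects this with a second optimizer and then resets. ZAK's proof uses stability bounds for both optimizers and for the bias, range bounds, a local-norm FTRL analysis, and a convex extension of the surrogate. An implementation also needs approximate convex minimization.

Algorithm Q needs only linear systems. As its authors explain (Jouanne et al., 2026, Section 1.4), it keeps a quadratic expansion of the barrier and expands it again at soft restarts. The proof then shows that the gain from each new expansion pays for the curvature lost in the restart. That result is stronger by a factor $\log T$, does not need to know $T$, and is stated for portfolios.

In our proof the curvature $1/M$ appears only in Lemma 6, where it is chosen after the fact. So there is no restart to trigger or pay for, and no barrier to expand. We never need to show that successive plays are close. The same lines cover matrices.

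## 5 The per-epoch bound for BISONS

We now prove ZAK's theorem for their own algorithm, in both settings. This section uses only (1), (2) and Lemma 4, and it redefines $B$, $P$ and $V$. ZAK's parameters and reset threshold are

$$B=\tfrac{264}5n\log T,\qquad\eta=\frac1{4B},\qquad\beta=\frac{11n}{7Bd},\qquad\kappa=\frac1{2(1+6\eta)\beta}.$$

For $T\ge110d^2$ they satisfy $16d\log T\le\kappa\le1/(2\beta)$ and $1\le1/\beta\le B$.

Number the rounds of an epoch by $\tau=1,2,\dots$, and let $\phi=-\log\det$, $\psi=\psi_{1/\beta}$ and $P_0=dI$. Up to additive constants, the two objectives of BISONS are

$$F_\tau(X)=4B\phi(X)-\sum_{s\le\tau}\psi(\langle G_s,X\rangle),\qquad H_\tau(X)=F_\tau(X)-B\langle X,P_\tau-P_0\rangle.$$

It plays $X_\tau=\arg\min_{\mathcal A}H_{\tau-1}$, computes $U_\tau=\arg\min_{\mathcal A}F_{\tau-1}$, and sets

$$P_\tau=P_{\tau-1}+X_\tau^{-1/2}\big(I-X_\tau^{1/2}P_{\tau-1}X_\tau^{1/2}\big)_+X_\tau^{-1/2},$$

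where $(\cdot)_+$ is the positive part. It starts a new epoch after round $\tau$ if $U_{\tau+1}\not\prec\kappa P_{\tau+1}^{-1}$.

**Theorem 7 (ZAK).** *Let $T\ge110d^2$, and let $U\in\mathcal A$ satisfy $U\succeq I/T$. The regret of BISONS against $U$ over any epoch is at most $7Bd\log T=O(nd\log^2T)$. It is non-positive if the epoch ends in a reset.*

The total regret bound follows by summing over epochs, since replacing any comparator $U$ by $(1-d/T)U+I/T$ costs at most $2d$.

We follow ZAK's outline. The main simplification is inequality (5), which charges the bias directly to the barrier and removes all stability arguments for $X_\tau$ and $P_\tau$.

*Proof.* Let the epoch have $L\le T$ rounds. Put $\bar U=U_{L+1}$ and $M=\langle\bar U,P_{L+1}\rangle$. All the minimizers are positive definite, so the gradient of each objective at its minimizer is orthogonal to traceless matrices.

The Bregman divergence of $\phi$ is $D(X,Y)=\langle X,Y^{-1}\rangle-d-\log\det(XY^{-1})$. On $\mathcal A$ it is at least $\frac12\|X-Y\|^2$, because the Hessian form $\operatorname{Tr}(\Delta Y^{-1}\Delta Y^{-1})$ is at least $\|\Delta\|^2$ whenever $0\prec Y\preceq I$.

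*Step 1: the bias.* Let $Y=X_\tau^{1/2}P_{\tau-1}X_\tau^{1/2}$ and $Z=X_\tau^{-1}-(P_\tau-P_{\tau-1})$. With max and min applied to eigenvalues,

$$X_\tau^{1/2}P_\tau X_\tau^{1/2}=\max(Y,I),\qquad X_\tau^{1/2}ZX_\tau^{1/2}=\min(Y,I).$$

Thus $P_\tau\succeq X_\tau^{-1}$, $Z\succ0$, and $\det(X_\tau Z)=\det P_{\tau-1}/\det P_\tau$. For $X\succ0$, the inequality $\log\det(XZ)\le\langle X,Z\rangle-d$ rearranges to

$$\langle X,P_\tau-P_{\tau-1}\rangle\le D(X,X_\tau)+\delta_\tau,\qquad\delta_\tau:=\log\frac{\det P_\tau}{\det P_{\tau-1}}.\tag{5}$$

*Step 2: the reference points.* For $0\le y\le1/\beta$ and real $z$,

$$\psi'(z)(z-y)=(1+\beta-\beta z)(z-y)\le\frac{(1+\beta-\beta y)^2}{4\beta}\le B.\tag{6}$$

Let $s\le\tau\le L$. We have $U_\tau\prec\kappa P_\tau^{-1}\preceq\kappa X_s$, because no reset has occurred (for $\tau=1$, because $U_1=P_1^{-1}=I/d$). Hence $\langle G_s,U_\tau\rangle\le1/(2\beta)$.

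Subtract the optimality conditions of $U_\tau$ and $U_{\tau+1}$ in the direction $U_{\tau+1}-U_\tau$. Convexity of the earlier surrogates and (6) give

$$4B\langle U_\tau^{-1}-U_{\tau+1}^{-1},\,U_{\tau+1}-U_\tau\rangle\le\psi'(\langle G_\tau,U_{\tau+1}\rangle)\,\langle G_\tau,U_{\tau+1}-U_\tau\rangle\le B.$$

The left side is $4B\sum_i(\rho_i+\rho_i^{-1}-2)$, where the $\rho_i>0$ are the eigenvalues of $U_\tau^{-1}U_{\tau+1}$. So $U_{\tau+1}\preceq2U_\tau$, and

$$z_s:=\langle G_s,U_{\tau+1}\rangle\le1/\beta,\qquad\psi'(z_s)\ge\beta\qquad(s\le\tau\le L).\tag{7}$$

Optimality of $U_{\tau+1}$ in the direction $U_{\tau+1}-I/d$, with (7) and the case $y=0$ of (6), gives

$$4B\Big(\tfrac1d\operatorname{Tr}U_{\tau+1}^{-1}-d\Big)=\sum_{s\le\tau}\psi'(z_s)\Big(z_s-\tfrac1d\operatorname{Tr}G_s\Big)\le BT.$$

Hence $\operatorname{Tr}U_\tau^{-1}\le dT$ for $1\le\tau\le L+1$. By AM–GM, and since $G_\tau\preceq P_\tau\preceq\kappa U_\tau^{-1}$ for $\tau\le L$,

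$$\phi(\bar U)\le d\log T,\qquad\|G_\tau\|\le\kappa dT.\tag{8}$$

*Step 3: the minimum values.* Let $m_\tau=\min_{\mathcal A}H_\tau$, so that $m_0\ge0$. Let $V_\tau=\kappa^2\mathrm{Id}+\sum_{s\le\tau}G_s\otimes G_s$. For $1\le\tau\le L+1$, positive definite $X\in\mathcal A$ and $\Delta=X-X_\tau$, expanding at the minimizer gives

$$H_{\tau-1}(X)=m_{\tau-1}+4BD(X,X_\tau)+\frac\beta2\sum_{s<\tau}\langle G_s,\Delta\rangle^2.$$

By (5) and $3B\ge\beta\kappa^2$,

$$H_{\tau-1}(X)-B\langle X,P_\tau-P_{\tau-1}\rangle\ge m_{\tau-1}-B\delta_\tau+\frac\beta2\langle\Delta,V_{\tau-1}\Delta\rangle.\tag{9}$$

For $\tau\le L$, add $-\psi(\langle G_\tau,X\rangle)=-\langle G_\tau,\Delta\rangle+\frac\beta2\langle G_\tau,\Delta\rangle^2$ to both sides and minimize:

$$m_\tau\ge m_{\tau-1}-B\delta_\tau-\frac1{2\beta}\langle G_\tau,V_\tau^{-1}G_\tau\rangle.$$

By (2) and (8), $\sum_{\tau\le L}\langle G_\tau,V_\tau^{-1}G_\tau\rangle\le n\log(1+d^2T^3)\le4n\log T$. Sum over $\tau\le L$, and apply (9) once more with $\tau=L+1$ and $X=\bar U$:

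$$F_L(\bar U)-B(M-d)\ge-B\log\det P_{L+1}-\tfrac{14}{11}Bd\log T.$$

By $\log x\le x/2$ and (8), $\log\det P_{L+1}=\log\det(\bar UP_{L+1})+\phi(\bar U)\le M/2+d\log T$. Therefore

$$F_L(\bar U)\ge BM/2-3Bd\log T.\tag{10}$$

*Step 4: the true losses.* For $z\in[0,1/\beta]$, the tangent to $\psi$ at $z$ lies above $\log y$ for all $y>0$. Up to $y=1/\beta$ this follows from concavity and Lemma 4. Beyond that point, the tangent has slope at least $\beta\ge1/y$.

By (7), we may use the tangents at $z_s=\langle G_s,\bar U\rangle$. Optimality of $\bar U$ and convexity of $\phi$ then give

$$\sum_{s\le L}\log\langle G_s,U\rangle\le\sum_{s\le L}\psi(z_s)+4B\langle\nabla\phi(\bar U),U-\bar U\rangle\le4B\phi(U)-F_L(\bar U).$$

By (10) and $\phi(U)\le d\log T$, this is at most $B(7d\log T-M/2)$. At a reset, $P_{L+1}^{1/2}\bar UP_{L+1}^{1/2}$ has an eigenvalue of at least $\kappa$. Then $M\ge16d\log T$, and the bound is negative. ∎

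## 6 Conclusion

The regret and efficiency guarantees of ZAK, for portfolios and for quantum states, follow from the perceptron potential, two scalar inequalities and a count of virtual rounds. The resulting portfolio algorithm uses only rank-one updates and takes $\tilde O(d^2)$ amortized time per round. We do not know whether an equally simple argument can reach the optimal regret $O(d\log T)$.
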